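\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\II{\mathbb{I}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}

\begin{document}

\title{The size of optimal mixtures in constrained impulse control: discounted model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. This paper asks how much randomization is needed for the optimal impulse control of a deterministic (semi)flow with discount rate $\alpha$ and $J$ constraints. It is known that one can mix $J+1$ deterministic stationary strategies. We prove that, if each of them brings the system back to its initial state by time $\tau\le\infty$, then a mixture of $\lceil (J+1)(1-e^{-\alpha\tau})\rceil$ deterministic, not necessarily stationary, strategies is optimal. A fluid queueing system shows that this number is the best possible for all $J$, $\alpha$ and $\tau$. We also give an asymptotically sharp bound in terms of the individual return times, and the sharp bound for mixtures with equal weights. The main step is a geometric result: the Sierpi\'nski simplex with $n$ vertices and contraction ratio $\beta$ has Carath\'eodory number $\lceil n(1-\beta)\rceil$.

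\bigskip

\section{Introduction}\label{sec1}

This paper is concerned with a deterministic (semi)flow controlled by impulses. One total discounted cost is to be minimized, while $J$ other such costs must stay below prescribed levels. Although nothing in the system is random, optimal control in general requires randomization, and we ask how much.

Our starting point is the article \cite{PZ25} by Piunovskiy and Zhang. They developed the duality theory for this problem, and a procedure whose output is an optimal mixture of $J+1$ deterministic stationary strategies. Thus a lottery with $J+1$ outcomes is drawn at time zero, and the constraints hold on average over that lottery. In the fluid queue solved in \cite{PZ25}, every impulse sends the system back to its initial state. Whenever such returns occur, there is a second way of combining strategies: they can be run one after another, with the discount factors playing the part of probabilities. This leads to the following question. \emph{How many outcomes must an optimal lottery have, if its outcomes are deterministic strategies that need not be stationary?}

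The aim of this paper is to answer this question. Let $\alpha$ be the discount rate, and suppose that each of the $J+1$ stationary strategies returns the system to its initial state by time $\tau\in(0,\infty]$. We prove that
\begin{equation}\label{main}
\left\lceil (J+1)\left(1-e^{-\alpha\tau}\right)\right\rceil
\end{equation}
outcomes suffice, and that for no values of $J$, $\alpha$ and $\tau$ can this number be lowered. For $\tau=\infty$, that is, when nothing is assumed about returns, (\ref{main}) is the known bound $J+1$. For $\alpha\tau\le\ln(1+1/J)$, no lottery is needed. There are two further results. If the individual return times are $\tau_1,\dots,\tau_{J+1}$ and $\sigma=\sum_k(1-e^{-\alpha\tau_k})$, then the number of outcomes needed in the worst case lies between $\sigma$ and $\sigma+2\sqrt\sigma+2$, whatever $J$ is. If the outcomes have to be equally likely, then (\ref{main}) is replaced by $\lceil J(e^{\alpha\tau}-1)\rceil$.

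The performance vectors obtained by running the given strategies in succession form a self-similar set, and (\ref{main}) comes from computing its Carath\'eodory number. The simplest new case says that every point of a triangle lies on a segment joining two points of the Sierpi\'nski gasket of ratio $1/3$ built on that triangle, and that this fails for every smaller ratio. The difficulty is that the probabilities of the lottery and the order of the strategies have to be found simultaneously. We do this by an extremal argument, in which each free probability is spent on exhausting the share of one stationary strategy exactly.

The closest earlier results are the following.
\begin{itemize}
\item Optimal randomized stationary strategies for constrained impulse control were obtained in \cite{PZ21}. For Markov decision processes (MDPs), mixtures of $J+1$ deterministic stationary strategies were shown to be optimal in \cite{FR,PZ24}, and the least size of a mixture of \emph{stationary} strategies with a given performance was characterized in \cite{DP}. Finite mixtures of arbitrary deterministic strategies, for general payoffs, were studied in \cite{MR}. Randomization can be dispensed with in atomless models \cite{FP}, but our model is purely atomic.
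\item The idea of replacing a lottery by a discounted deterministic sequence is Sorin's \cite{Sorin}; see also Lemma 1 of \cite{FM}. In geometric terms, the Sierpi\'nski simplex with $n$ vertices has no holes when its ratio is at least $1-1/n$, see \cite{BMS}. This accounts for the case when (\ref{main}) equals one. Applied to groups of strategies, it gives the bound $\lceil (J+1)/\lfloor 1/q\rfloor\rceil$ with $q=1-e^{-\alpha\tau}$. That bound agrees with (\ref{main}) if $1/q$ is an integer, but it is no better than $J+1$ when $q>1/2$.
\item Mixtures with equal weights correspond to Minkowski sums. Sums of Cantor sets on the line were treated in \cite{Astels,CHM}, and the convexity of sufficiently long sums of sets generated by homotheties was proved in \cite{NP,FW}. Theorem 7.1 of \cite{FW} would give $\lceil 1+(J+1)e^{\alpha\tau}\rceil$ equally likely outcomes. Our upper bound for equal weights follows the same greedy idea with a tighter count.
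\item Conditions of a topological nature under which Carath\'eodory's bound can be lowered are given in \cite{BK}. They do not cover the sets arising here, which may be totally disconnected. We know of no earlier computation of the Carath\'eodory numbers of these sets.
\end{itemize}

Section \ref{sec2} describes the model, and Section \ref{sec3} collects the known facts that we use. The main results are stated in Section \ref{sec4}. Their sharpness is shown in Section \ref{sec5} by means of a fluid queue. The proofs are in Section \ref{sec6}.

We write $e_1,\dots,e_n$ for the standard basis of $\RR^n$, $|v|:=\sum_k|v_k|$, and ${\bf S}_n:=\{v\in\RR^n:~v\ge0,~|v|=1\}$. Inequalities between vectors are componentwise. The number of elements of a finite set $Z$ is $\#Z$. By convention, $e^{-\infty}=0$ and $0\times\infty=0$.

\section{Model description}\label{sec2}

We use the model of \cite{PZ25}. The state space $\bf X$ and the space of impulses $\bf A$ are non-empty Borel spaces. Between impulses, the state follows a measurable, right-continuous (semi)flow $\phi:{\bf X}\times[0,\infty)\to{\bf X}$. An impulse $a$ moves the state $x$ instantly to $l(x,a)$, where $l$ is measurable. For $j=0,1,\dots,J$, with $J\ge1$, we are given a running cost rate $C^g_j(x)$ and an impulse cost $C^I_j(x,a)$, both measurable and $[0,\infty]$-valued. The discount rate $\alpha>0$ and the initial state $x_0\in{\bf X}$ are fixed.

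The system is observed just after each impulse, and discounting is represented as killing. This gives the \emph{induced MDP} with the state space ${\bf X}\cup\{\Delta\}$, where $\Delta$ is an isolated costless cemetery, and the action space ${\bf B}:=[0,\infty]\times{\bf A}$. The action $b=(\theta,a)$ means waiting for $\theta$ time units and then applying $a$. From $x\in{\bf X}$, it leads to $l(\phi(x,\theta),a)$ with probability $e^{-\alpha\theta}$, and to $\Delta$ otherwise. Its costs are
$$\bar C_j(x,(\theta,a)):=\int_0^\theta e^{-\alpha t}C^g_j(\phi(x,t))\,dt+e^{-\alpha\theta}C^I_j(\phi(x,\theta),a),$$
the last term being zero if $\theta=\infty$.

A strategy $\pi$ is a sequence of stochastic kernels on $\bf B$ given the history. It determines the law $\PP^\pi_{x_0}$ of the states and actions $X_0,B_1,X_1,B_2,\dots$. Its occupation measure and its performance measures are
$$\mu^\pi(\Gamma):=\EE^\pi_{x_0}\left[\sum_{i=0}^\infty\II\{(X_i,B_{i+1})\in\Gamma\}\right],~~\Gamma\in{\cal B}({\bf X}\times{\bf B});\qquad {\cal V}_j(\pi):=\int_{{\bf X}\times{\bf B}}\bar C_j\,d\mu^\pi.$$
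For given constants $d_j\in[0,\infty)$, the problem is
\begin{equation}\label{problem}
\mbox{Minimize }~{\cal V}_0(\pi)~\mbox{ subject to }~{\cal V}_j(\pi)\le d_j,~~j=1,\dots,J.
\end{equation}
A strategy is feasible if it satisfies the constraints. The optimal value is denoted by $val$.

A strategy is \emph{deterministic} if each action is a measurable function of the history. It is \emph{deterministic stationary}, and is denoted by $f$, if $B_{i+1}=f(X_i)$ for a single measurable mapping $f$. Under a deterministic strategy, nothing is random before killing. Such a strategy therefore amounts to a \emph{schedule}, that is, to a sequence of actions $b_i=(\theta_i,a_i)$, $i\ge1$, fixed in advance. The $i$-th impulse comes at time $t_i:=\theta_1+\dots+\theta_i$ and, if $t_i<\infty$, results in the state $x_i:=l(\phi(x_{i-1},\theta_i),a_i)$. We put $t_0:=0$.

\section{Facts and preliminaries}\label{sec3}

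\begin{definition}\label{d1}
A strategy $\pi$ is an $m$-mixture if $\mu^\pi=\sum_{i=1}^m w_i\mu^{\pi^i}$ for some weights $w\in{\bf S}_m$ and some deterministic strategies $\pi^1,\dots,\pi^m$, not necessarily distinct, called its components. It is a stationary $m$-mixture if the components are deterministic stationary.
\end{definition}

The set of occupation measures is convex \cite[Proposition 2]{PZ25}, so any weights and components define a mixture. Clearly, ${\cal V}_j(\pi)=\sum_iw_i{\cal V}_j(\pi^i)$.

\begin{condition}\label{c1}
\begin{itemize}
\item[(a)] The space $\bf A$ is compact, the mappings $l$ and $\phi$ are continuous, and all the functions $C^g_j$ and $C^I_j$ are lower semicontinuous.
\item[(b)] $\inf_{x,a}C^I_0(x,a)>0$.
\item[(c)] Some feasible strategy $\pi$ satisfies ${\cal V}_0(\pi)<\infty$.
\end{itemize}
\end{condition}

\begin{proposition}\label{p1}
Suppose Condition \ref{c1} holds.
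\begin{itemize}
\item[(a)] If ${\cal V}_0(\pi)<\infty$, then $\mu^\pi({\bf X}\times{\bf B})<\infty$.
\item[(b)] Some stationary $(J+1)$-mixture is optimal in problem (\ref{problem}).
\end{itemize}
\end{proposition}

Part (a) is Lemma 4 of \cite{PZ25}. Part (b) is Theorem 2 of \cite{PZ24}. The hypotheses of that theorem follow from part (a), Condition \ref{c1}(c) and the semicontinuity of the induced MDP, which holds by Proposition 1 of \cite{PZ25}. Since components may be repeated, all the weights in (b) can be taken positive.

\begin{definition}\label{d2}
The return time of a deterministic stationary strategy $f$ is
$$\tau(f):=\inf\{t_i:~i\ge1,~t_i<\infty,~x_i=x_0\},$$
where $t_i$ and $x_i$ come from the schedule of $f$, and $\inf\emptyset:=\infty$.
\end{definition}

Under $f$, the induced MDP returns to $x_0$ with probability $e^{-\alpha\tau(f)}$. If $\tau(f)=0$, then it returns infinitely often and $\mu^f$ is infinite. Hence, under Condition \ref{c1}, every component with a positive weight in an optimal stationary mixture satisfies $\tau(f)>0$.

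\section{Main results}\label{sec4}

\subsection{The size of optimal mixtures}

\begin{theorem}\label{t1}
Suppose Condition \ref{c1} holds. Let $\pi^*$ be an optimal stationary mixture of $f^1,\dots,f^{J+1}$ with positive weights, and put
$$\tau:=\max_k\tau(f^k)\in(0,\infty],\qquad \sigma:=\sum_{k=1}^{J+1}\left(1-e^{-\alpha\tau(f^k)}\right).$$
In each of the following cases, there is an optimal $m$-mixture with the occupation measure $\mu^{\pi^*}$.
\begin{itemize}
\item[(a)] $m=\lceil(J+1)(1-e^{-\alpha\tau})\rceil$.
\item[(b)] $m=\lfloor\sigma+2\sqrt\sigma+2\rfloor$; or $m=1$, provided that $\sigma\le1$.
\item[(c)] $\tau<\infty$, and $m$ is any integer with $m\ge J(e^{\alpha\tau}-1)$. In this case, all the weights can be taken equal to $1/m$.
\end{itemize}
\end{theorem}

Theorem \ref{t3} below shows that the bounds in (a) and (c) are the best possible, and that so is the leading term in (b).

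Part (c) has an interpretation that involves no lottery. Suppose $m$ identical systems start from $x_0$ and share the budgets $md_1,\dots,md_J$. By averaging occupation measures, their total cost is at least $m\cdot val$. If $m\ge J(e^{\alpha\tau}-1)$, then this lower bound is attained exactly by giving each system its own schedule.

Under the hypotheses of \cite[Theorem 4]{PZ25}, the strategies $f^k$ can be chosen among the minimizers in the Bellman equation for the optimal Lagrange multipliers. Their return times can then be read from the solution to the dual program. For clearing systems with a holding cost, they can also be bounded without solving the problem.

\begin{corollary}\label{cor1}
Suppose Condition \ref{c1} holds, $l(x,a)\equiv x_0$, and $C^g_0(\phi(x_0,t))\ge ht$ for all $t\ge0$, where $h>0$. Let a strategy $\hat\pi$ and $\varepsilon\in(0,1]$ satisfy ${\cal V}_0(\hat\pi)<\infty$ and ${\cal V}_j(\hat\pi)\le(1-\varepsilon)d_j$ for $j=1,\dots,J$. Then there is an optimal $m$-mixture with
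$$m=\left\lceil\frac{2(J+1)\alpha^2\,{\cal V}_0(\hat\pi)}{\varepsilon h}\right\rceil.$$
\end{corollary}

In particular, suppose that the cost per unit of time $\alpha{\cal V}_0(\hat\pi)$ stays bounded, with $\varepsilon$ fixed, as $\alpha\downarrow0$. Then a deterministic strategy is exactly optimal for all sufficiently small $\alpha$. No convexity or monotonicity of the constrained costs is required.

\subsection{Concatenated strategies and the Carath\'eodory number}\label{sec42}

Theorem \ref{t1} rests on the statements of this subsection, which make no reference to impulse control.

Fix $q=(q_1,\dots,q_n)\in(0,1]^n$ and put
$$\beta_k:=1-q_k,\qquad \bar q:=\max_kq_k,\qquad \underline q:=\min_kq_k,\qquad \sigma:=\sum_{k=1}^nq_k.$$
For a finite word $u=k_1\dots k_L$ in the letters $1,\dots,n$, define
$$\beta(u):=\beta_{k_1}\cdots\beta_{k_L},\qquad p(u):=\sum_{v=1}^L\beta(k_1\dots k_{v-1})\,q_{k_v}e_{k_v}\in\RR^n.$$
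For the empty word, $\beta=1$ and $p=0$. If $uk$ denotes the word $u$ followed by the letter $k$, then
\begin{equation}\label{rec}
p(uk)=p(u)+\beta(u)q_ke_k,\qquad \beta(uk)=\beta(u)\beta_k,\qquad |p(u)|+\beta(u)=1.
\end{equation}
Since $\beta(u)\le(1-\underline q)^L$, the series defining $p$ converges uniformly over infinite words $\omega=k_1k_2\dots$, and its sum $p(\omega)$ belongs to ${\bf S}_n$. Therefore
$$E(q):=\{p(\omega):~\omega\in\{1,\dots,n\}^\infty\}$$
is a compact set. It satisfies $E(q)=\bigcup_k(q_ke_k+\beta_kE(q))$; when all $\beta_k$ equal $\beta$, it is the Sierpi\'nski simplex of ratio $\beta$. Its convex hull is ${\bf S}_n$, because $p(kkk\dots)=e_k$. The \emph{Carath\'eodory number} $\kappa(q)$ is the least $m$ such that every point of ${\bf S}_n$ is a convex combination of $m$ points of $E(q)$.

\begin{lemma}\label{l1}
Consider an arbitrary MDP with Borel state and action spaces, with the state process $\{Y_i\}_{i\ge0}$ and the initial state $y_0$. Let $f^1,\dots,f^n$ be deterministic stationary strategies such that
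$$q_k:=\PP^{f^k}_{y_0}(Y_i\ne y_0\mbox{ for all }i\ge1)>0,\qquad k=1,\dots,n.$$
For $\omega=k_1k_2\dots$, let $\pi^\omega$ be the deterministic strategy that follows $f^{k_v}$ from the $v$-th visit to $y_0$ until the next one, the first visit being at step $0$. Then $\mu^{\pi^\omega}=\sum_{k=1}^np_k(\omega)\mu^{f^k}$.
\end{lemma}

\begin{theorem}\label{t2}
Let $q\in(0,1]^n$.
\begin{itemize}
\item[(a)] $\lceil\sigma\rceil\le\kappa(q)\le\lceil n\bar q\rceil$. In particular, the Sierpi\'nski simplex with $n$ vertices and ratio $\beta\in[0,1)$ has Carath\'eodory number $\lceil n(1-\beta)\rceil$. Moreover, a point $\gamma\in{\bf S}_n$ with $\gamma_k<q_k/m$ for all $k$ is not a convex combination of $m$ points of $E(q)$.
\item[(b)] $\kappa(q)<\sigma+2\sqrt\sigma+2$, and $\kappa(q)=1$ if and only if $\sigma\le1$.
\item[(c)] If $m\ge1$ and $m(1-\bar q)\ge(n-1)\bar q$, then every point of ${\bf S}_n$ is the arithmetic mean of $m$ points of $E(q)$. If all $q_k$ are equal and $m(1-\bar q)<(n-1)\bar q$, then some point of ${\bf S}_n$ with positive coordinates is not such a mean.
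\item[(d)] For $q=(0.6,0.6,0.8)$, one has $\sigma=2$ and $\kappa(q)=3$.
\end{itemize}
\end{theorem}

The upper bounds in (a) and (b) both come from the next lemma, which is the core of the paper.

\begin{lemma}\label{l2}
Let $m\ge1$ be an integer such that
\begin{equation}\label{star}
\sigma+\sum_{k\in Z}(\bar q-q_k)\le m\quad\mbox{ for all } Z\subseteq\{1,\dots,n\}\mbox{ with }\#Z\le m-1.
\end{equation}
Then $\kappa(q)\le m$.
\end{lemma}

\begin{remark}\label{r1}
Lemma \ref{l1} and Theorem \ref{t2} also apply to stochastic systems. Consider an MDP with discount factor $\lambda\in(0,1)$, represented as killing. If $T$ is the number of steps until the first return to $y_0$ without killing, then $q_k=1-\EE^{f^k}_{y_0}[\lambda^T]\le(1-\lambda)\EE^{f^k}_{y_0}[T]$. Suppose these mean return times are at most $\bar T$. Then any mixture of $f^1,\dots,f^{J+1}$ has the same occupation measure as a mixture of $\lceil(J+1)(1-\lambda)\bar T\rceil$ deterministic strategies.
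\end{remark}

\begin{remark}\label{r2}
By Theorem \ref{t2}(d), the formula $\kappa(q)=\lceil\sigma\rceil$ does not extend to unequal $q_k$. We do not determine $\kappa(q)$ exactly in that case, and we do not know whether $\kappa(q)-\sigma$ is bounded. Also, the proof of Lemma \ref{l2} establishes existence only, whereas the proof of Theorem \ref{t2}(c) gives an explicit rule.
\end{remark}

\section{Example: a fluid queueing system attaining the bounds}\label{sec5}

We keep the dynamics of the fluid queue in \cite[Section 6]{PZ25} and change the costs. A buffer fills at unit rate, and each impulse empties it. Clearing is offered at a reduced total price at $J+1$ particular combinations of the buffer level and the type of impulse. The first $J$ of these offers draw on separate budgets.

\begin{example}\label{ex1}
Let ${\bf X}=[0,\infty)$, $\phi(x,t)=x+t$, $l\equiv0$ and $x_0=0$. Let $\bf A$ be finite, and fix distinct points $b^k=(\tau_k,a^k)\in(0,\infty)\times{\bf A}$, $k=1,\dots,J+1$. Write $\underline\tau:=\min_k\tau_k$ and $\bar\tau:=\max_k\tau_k$. Take continuous functions $\psi_k:{\bf X}\times{\bf A}\to[0,1]$ with disjoint supports, such that $\psi_k$ equals $1$ at $b^k$ and nowhere else. Put
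$$R(x):=\exp\big(\alpha\min\{\max\{x,\underline\tau\},\bar\tau+1\}\big)-1.$$
The costs are
\begin{eqnarray*}
&&C^I_j(x,a):=R(x)\psi_j(x,a),\qquad C^g_j(x):=0,\qquad j=1,\dots,J;\\
&&C^I_0(x,a):=R(x)\Big(4-2\sum_{k=1}^{J+1}\psi_k(x,a)-\sum_{j=1}^J\psi_j(x,a)\Big),\qquad C^g_0(x):=H\min\{(x-\bar\tau)^+,1\},
\end{eqnarray*}
where $H>0$ is chosen so that $\int_0^{\bar\tau+1}e^{-\alpha t}C^g_0(t)\,dt=3$. The vector of constraint constants $d$ belongs to
$${\bf D}:=\{d\in(0,1)^J:~d_1+\dots+d_J<1\}.$$
\end{example}

Any positive numbers $\tau_1,\dots,\tau_{J+1}$ can occur here. If they are distinct, then $\bf A$ can be a singleton, as in \cite{PZ25}. All the costs are bounded and continuous. Always choosing $b^{J+1}$ uses none of the budgets, so the Slater condition holds. Put
$$q_k:=1-e^{-\alpha\tau_k},\qquad \sigma:=\sum_{k=1}^{J+1}q_k,\qquad \gamma(d):=\Big(d_1,\dots,d_J,1-\sum_{j=1}^Jd_j\Big)\in{\bf S}_{J+1}.$$

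\begin{theorem}\label{t3}
Consider Example \ref{ex1}.
\begin{itemize}
\item[(a)] For every $d\in{\bf D}$, Condition \ref{c1} holds. The strategies $f^k\equiv b^k$ satisfy $\tau(f^k)=\tau_k$, and their mixture with the weights $\gamma(d)$ is optimal. An optimal $m$-mixture with weights $w\in{\bf S}_m$ exists if and only if $\gamma(d)\in w_1E(q)+\dots+w_mE(q)$. The least $m$ such that an optimal $m$-mixture exists for every $d\in{\bf D}$ is $\kappa(q)$.
\item[(b)] Let $1\le m<\sigma$. For all $d$ in a non-empty open subset of $\bf D$, the infimum of ${\cal V}_0$ over feasible $m$-mixtures is strictly greater than $val$.
\item[(c)] Let all $\tau_k$ equal $\tau$, and let $1\le m<J(e^{\alpha\tau}-1)$. For some $d\in{\bf D}$, no $m$-mixture with equal weights is optimal.
\item[(d)] For Lebesgue almost all $d\in{\bf D}$, no mixture of $J$ eventually periodic schedules is optimal.
\end{itemize}
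\end{theorem}

Given $J$, $\alpha$ and $\tau\in(0,\infty]$, choose distinct $\tau_k<\tau$ so close to $\tau$ that $\lceil\sigma\rceil$ equals the number (\ref{main}). Part (b) then shows that Theorem \ref{t1}(a) cannot be improved, even for a one-dimensional flow with a single impulse. By part (d), schedules that are not eventually periodic are in general necessary for any improvement on $J+1$, however small $\alpha$ is.

For instance, let $J=2$ and $\tau_1=\tau_2=\tau_3=\tau$, and write $\beta=e^{-\alpha\tau}$. The number of schedules needed in the worst case is one for $\beta\ge2/3$, two for $1/3\le\beta<2/3$, and three for $\beta<1/3$. At $\beta=1/3$ and $d=(1/3,1/3)$, all three stationary strategies are needed in an optimal stationary mixture. They can be replaced by a fair coin toss between the schedules $b^1b^3b^3\dots$ and $b^2b^3b^3\dots$, which correspond to the points $(2/3,0,1/3)$ and $(0,2/3,1/3)$ of $E(q)$.

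\section{Proofs of the statements}\label{sec6}

\par\noindent\textit{Proof of Lemma \ref{l1}.} Let $S_1=0,S_2,S_3,\dots$ be the steps of the successive visits to $y_0$, with $S_v=\infty$ if there is no $v$-th visit. Put
$$\nu^k(\Gamma):=\EE^{f^k}_{y_0}\left[\sum_{0\le i<S_2}\II\{(Y_i,B_{i+1})\in\Gamma\}\right].$$
Consider the strategy $\pi^\omega$ and the event $\{S_v<\infty\}$. Given the history up to step $S_v$, the process from step $S_v$ until the next visit to $y_0$ has the same law as the process under $f^{k_v}$ from step $0$ until the first return. By induction, $\PP^{\pi^\omega}_{y_0}(S_v<\infty)=\beta(k_1\dots k_{v-1})$. Summing over the excursions from $y_0$, we obtain
$$\mu^{\pi^\omega}=\sum_{v=1}^\infty\beta(k_1\dots k_{v-1})\,\nu^{k_v}.$$
For $\omega=kkk\dots$, this gives $\nu^k=q_k\mu^{f^k}$. Substituting this back yields the assertion. All the terms are non-negative, so the measures need not be finite. \hfill$\Box$
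\bigskip

The next two proofs use the following terminology. Fix $\gamma\in{\bf S}_n$ and $m\ge1$. A \emph{configuration} consists of finite words $u_1,\dots,u_m$ and numbers $w_1,\dots,w_m\ge0$ such that the \emph{residual}
$$r:=\gamma-\sum_{i=1}^mw_i\,p(u_i)$$
satisfies $r\ge0$. The numbers $\rho_i:=w_i\beta(u_i)$ are its \emph{tails}, and $\max_i\rho_i$ is its \emph{level}. By (\ref{rec}),
\begin{equation}\label{balance}
|r|=1-\sum_{i=1}^mw_i+\sum_{i=1}^m\rho_i.
\end{equation}
Deleting letters from the end of a word, or decreasing a weight, does not decrease any coordinate of $r$. Appending the letter $k$ to $u_i$ lowers $r_k$ by $q_k\rho_i$ and replaces $\rho_i$ by $\beta_k\rho_i$. It gives a configuration whenever $r_k\ge q_k\rho_i$.

\begin{lemma}\label{l3}
Suppose that for every $\varepsilon\in(0,1)$ there is a configuration of level at most $\varepsilon$ with $1-\varepsilon\le\sum_iw_i\le1$. Then $\gamma$ is a convex combination of $m$ points of $E(q)$. If $w_i=1/m$ for all $i$ in all these configurations, then $\gamma$ is the arithmetic mean of $m$ points of $E(q)$.
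\end{lemma}

\par\noindent\textit{Proof.} Extend each $u_i$ arbitrarily to an infinite word $\omega_i$. Then $|p(\omega_i)-p(u_i)|=\beta(u_i)$, so that, by (\ref{balance}),
$$\Big|\gamma-\sum_{i=1}^mw_i\,p(\omega_i)\Big|\le|r|+\sum_{i=1}^m\rho_i\le(2m+1)\varepsilon.$$
Let $\varepsilon\downarrow0$ and use the compactness of $[0,1]^m\times E(q)^m$. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Lemma \ref{l2}.} Fix $\gamma\in{\bf S}_n$ and $\varepsilon\in(0,1)$. The field $\KK:=\mathbb{Q}(q_1,\dots,q_n)$ is countable, and it contains the coordinates of $p(u)$ for every finite word $u$. The $\KK$-linear span of finitely many real numbers is countable. Hence we can successively choose
$$c_1,\dots,c_m\in(1,1+\varepsilon)\quad\mbox{linearly independent over }\KK.$$
This perturbation excludes a degenerate case in Step 3, as in the perturbation method of linear programming.

Call a configuration \emph{normalized} if $\sum_ic_iw_i=1$. Such configurations exist: take all the words empty. Every normalized configuration satisfies $1-\varepsilon<\sum_iw_i<1$ and therefore, by (\ref{balance}),
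\begin{equation}\label{strict}
\sum_{i=1}^m\rho_i<|r|.
\end{equation}
Let $s$ be the infimum of the levels of normalized configurations. By Lemma \ref{l3}, it is enough to prove that $s=0$. Suppose that $s>0$.

\medskip\noindent\textit{Step 1: an extremal configuration.} Choose $L\ge1$ with $(1-\underline q)^L\le s$. In a normalized configuration, cut every word that has more than $L$ letters down to its first $L$ letters. The result is a normalized configuration, and the tails of the shortened words are at most $s$, so the level has not increased. Thus only finitely many $m$-tuples of words matter in the definition of $s$. For each of them, the admissible vectors $w$ form a compact set, on which the level is continuous. Hence the infimum $s$ is attained.

Among the normalized configurations of level $s$, consider those with the fewest tails equal to $s$. Among these, fix one with the least total length of the words. For this configuration, put
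$$M:=\{i:~\rho_i=s\},\qquad N:=\{i:~\rho_i<s\},\qquad Z_0:=\{k:~r_k=0\}.$$
Fix $i_0\in M$, and note that $w_{i_0}>0$ and $\beta(u_{i_0})>0$. By an \emph{improvement} we mean a normalized configuration in which all the tails are at most $s$, and fewer than $\#M$ of them equal $s$. By the definition of $s$ and the minimality of $\#M$, there is no improvement.

\medskip\noindent\textit{Step 2: if $i\in N$, then $w_i>0$ and $\rho_i\ge(1-\bar q)s$.} Suppose first that $u_i$ is empty. Increase $w_i$ by a small $\eta>0$, and decrease $w_{i_0}$ by $\eta c_i/c_{i_0}$. This preserves the normalization, and $r$ does not decrease because $p(u_i)=0$. The tail $\rho_i$ stays below $s$, and $\rho_{i_0}$ drops below $s$. We would obtain an improvement, so $u_i$ is not empty.

Write $u_i=u'k$. If $w_i\beta(u')<s$, then replacing $u_i$ by $u'$ gives a normalized configuration of level $s$ with the same set $M$ and a smaller total length, which is impossible. Hence $w_i\beta(u')\ge s$. It follows that $w_i>0$ and $\rho_i=\beta_kw_i\beta(u')\ge(1-\bar q)s$.

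\medskip\noindent\textit{Step 3: $\#Z_0\ge\#N$.} Otherwise, the homogeneous system
$$\sum_{i\in N}\delta_i\,p_k(u_i)=0,\qquad k\in Z_0,$$
has more unknowns than equations. Its coefficients lie in $\KK$, so it has a non-zero solution with all $\delta_i\in\KK$. By the choice of the $c_i$, the number $\zeta:=\sum_{i\in N}c_i\delta_i$ is not zero. Changing the sign of the solution if necessary, we may assume that $\zeta>0$.

For a small $\eta>0$, replace $w_i$ by $w_i+\eta\delta_i$ for $i\in N$, and replace $w_{i_0}$ by $w_{i_0}-\eta\zeta/c_{i_0}$. The normalization is preserved. The modified weights were positive by Steps 1 and 2, so they remain positive. For $k\in Z_0$, the new residual is $\eta\zeta p_k(u_{i_0})/c_{i_0}\ge0$, and for $k\notin Z_0$ the residual stays positive. The tails with indices in $N$ stay below $s$, the tail $\rho_{i_0}$ drops below $s$, and the other tails are unchanged. This is an improvement, a contradiction.

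\medskip\noindent\textit{Step 4: $r_k<q_ks$ for every $k$.} If $r_k\ge q_ks$, then we can append the letter $k$ to $u_{i_0}$. The tail of this word becomes $\beta_ks<s$, and we again obtain an improvement.

\medskip\noindent\textit{Step 5: counting.} By Step 3, there is $Z\subseteq Z_0$ with $\#Z=\#N$, and $\#N\le m-1$ because $i_0\notin N$. Using Step 2, inequality (\ref{strict}) and Step 4, in this order, we obtain
$$(m-\bar q\,\#Z)\,s\le\sum_{i=1}^m\rho_i<|r|=\sum_{k\notin Z}r_k\le\Big(\sigma-\sum_{k\in Z}q_k\Big)s.$$
Dividing by $s$ gives $m<\sigma+\sum_{k\in Z}(\bar q-q_k)$, contrary to (\ref{star}). Therefore $s=0$. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{t2}.} (a) The left-hand side of (\ref{star}) is at most $\sigma+\sum_{k=1}^n(\bar q-q_k)=n\bar q$. Hence Lemma \ref{l2} gives $\kappa(q)\le\lceil n\bar q\rceil$.

Now let $\gamma=\sum_{i=1}^mw_ip(\omega_i)$ with $w\in{\bf S}_m$. Some weight $w_i$ is at least $1/m$. If $k$ is the first letter of $\omega_i$, then $\gamma_k\ge w_iq_k\ge q_k/m$. This proves the last assertion in (a). Applied to $\gamma=q/\sigma$, it gives $\kappa(q)\ge\sigma$.

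(b) For $m=1$, condition (\ref{star}) reads $\sigma\le1$. Together with (a), this proves the second assertion.

For the first one, put $P:=\lceil\sqrt\sigma\rceil+1\ge2$. Divide the letters into classes according to which of the intervals $((v-1)/P,v/P]$, $v=1,\dots,P$, contains $q_k$. For a non-empty class $G$, let $\sigma_G:=\sum_{k\in G}q_k$ and $m_G:=\lceil\sigma_GP/(P-1)\rceil$. Then
$$\sigma_G+\frac{m_G-1}{P}\le m_G\,\frac{P-1}{P}+\frac{m_G}{P}=m_G.$$
The numbers $q_k$, $k\in G$, differ by less than $1/P$, so (\ref{star}) holds for the vector $(q_k)_{k\in G}$ with $m=m_G$. By Lemma \ref{l2}, each point of the face of ${\bf S}_n$ spanned by $\{e_k:k\in G\}$ is a convex combination of $m_G$ points $p(\omega)$ with $\omega\in G^\infty$. Every point of ${\bf S}_n$ is a convex combination of points of these faces, one from each. Consequently,
$$\kappa(q)\le\sum_Gm_G<\sigma+\frac{\sigma}{P-1}+P<\sigma+2\sqrt\sigma+2.$$

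(c) Let $m(1-\bar q)\ge(n-1)\bar q$ and $\gamma\in{\bf S}_n$. Start from the configuration with empty words and $w_i=1/m$. We append letters one at a time, maintaining the property that every tail is at least $(1-\bar q)$ times the level. The property holds initially. If it holds for a configuration of level $s$, then, by (\ref{balance}),
$$|r|=\sum_{i=1}^m\rho_i\ge s+(m-1)(1-\bar q)s=\big(\bar q+m(1-\bar q)\big)s\ge n\bar qs.$$
Hence $r_k\ge\bar qs\ge q_ks$ for some $k$. Append this letter to a word whose tail equals $s$. All the tails still lie in $[(1-\bar q)s,s]$, so the property persists. The sum of the tails was at most $ms$ and has decreased by $q_ks$, so it has been multiplied by at most $1-\underline q/m$. Thus the level tends to zero, and Lemma \ref{l3} applies.

Next, let all $q_k$ equal $\bar q$, and let $m(1-\bar q)<(n-1)\bar q$. The number $\xi:=(\bar q+m(1-\bar q))/n$ satisfies $0<\xi<\bar q$. Define
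$$\gamma_1:=\frac{(m-1)\bar q+\xi}{m},\qquad \gamma_2=\dots=\gamma_n:=\frac{\xi}{m}.$$
These numbers are positive and sum to one. Suppose $\gamma=\frac1m\sum_ip(\omega_i)$. Since $\gamma_k<\bar q/m$ for $k\ge2$, every $\omega_i$ begins with the letter $1$. Then $\gamma_1\ge\bar q$, which contradicts $\xi<\bar q$.

(d) By (a), $\kappa(q)\le3$. Suppose that $\gamma:=(0.345,0.345,0.31)$ equals $w_1p(\omega_1)+w_2p(\omega_2)$ with $w\in{\bf S}_2$. A word beginning with $1$ or $2$ has weight at most $0.345/0.6=0.575$. A word beginning with $3$ has weight at most $0.31/0.8=0.3875$. As $0.575+0.3875<1$, both words begin with $1$ or $2$, and both weights are at least $0.425$.

The first letters thus contribute $0.6$ to $\gamma_1+\gamma_2=0.69$. A second letter equal to $1$ or $2$ would contribute at least a further $0.425\times0.4\times0.6=0.102$, which is too much. So both second letters equal $3$, and $\gamma_3\ge0.4\times0.8=0.32$. This is a contradiction. \hfill$\Box$
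\bigskip

\par\noindent\textit{Proof of Theorem \ref{t1}.} Write $\mu^{\pi^*}=\sum_k\gamma_k\mu^{f^k}$. By the observation after Definition \ref{d2}, Lemma \ref{l1} applies to the induced MDP with $y_0=x_0$, $n=J+1$ and $q_k=1-e^{-\alpha\tau(f^k)}\in(0,1]$. Here $\bar q=1-e^{-\alpha\tau}$, and the inequality $m\ge J(e^{\alpha\tau}-1)$ is equivalent to $m(1-\bar q)\ge(n-1)\bar q$.

In each of the cases (a)--(c), the corresponding part of Theorem \ref{t2} provides $w\in{\bf S}_m$ and infinite words $\omega_1,\dots,\omega_m$ with $\gamma=\sum_iw_ip(\omega_i)$. In case (c), $w_i=1/m$ for all $i$. By Lemma \ref{l1},
$$\sum_{i=1}^mw_i\,\mu^{\pi^{\omega_i}}=\sum_{k=1}^{J+1}\Big(\sum_{i=1}^mw_i\,p_k(\omega_i)\Big)\mu^{f^k}=\mu^{\pi^*}.$$
The performance measures depend only on the occupation measure, so this $m$-mixture is optimal. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Corollary \ref{cor1}.} Let $\pi^*$ be an optimal stationary $(J+1)$-mixture with positive weights, and let $f$ be one of its components. All the numbers ${\cal V}_j(f)$ are finite. For a small $\eta>0$, the measure
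$$\Big(1+\eta-\frac\eta\varepsilon\Big)\mu^{\pi^*}-\eta\mu^f+\frac\eta\varepsilon\,\mu^{\hat\pi}$$
is a convex combination of the occupation measures of $\hat\pi$ and of the components of $\pi^*$. It is therefore the occupation measure of some strategy $\pi'$. For $j\ge1$,
$${\cal V}_j(\pi')\le\Big(1+\eta-\frac\eta\varepsilon\Big)d_j+\frac\eta\varepsilon(1-\varepsilon)d_j=d_j,$$
so $\pi'$ is feasible. Since $\varepsilon\le1$ and $0\le val<\infty$,
$$val\le{\cal V}_0(\pi')\le val-\eta{\cal V}_0(f)+\frac\eta\varepsilon{\cal V}_0(\hat\pi).$$
Thus ${\cal V}_0(f)\le{\cal V}_0(\hat\pi)/\varepsilon$.

Because $l\equiv x_0$, the waiting time prescribed by $f$ at $x_0$ is $\tau(f)\in(0,\infty]$. Put $q_f:=1-e^{-\alpha\tau(f)}$. The substitution $y=1-e^{-\alpha t}$ and the inequality $t\ge y/\alpha$ give
$${\cal V}_0(f)\ge\frac{h}{q_f}\int_0^{\tau(f)}te^{-\alpha t}\,dt\ge\frac{h}{\alpha^2q_f}\int_0^{q_f}y\,dy=\frac{hq_f}{2\alpha^2}.$$
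Hence $q_f\le2\alpha^2{\cal V}_0(\hat\pi)/(\varepsilon h)$ for every component $f$, and Theorem \ref{t1}(a) applies. \hfill$\Box$
\bigskip

\par\noindent\textit{Proof of Theorem \ref{t3}.} (a) Condition \ref{c1}(a) is clear, and $C^I_0\ge R\ge e^{\alpha\underline\tau}-1>0$. We claim that, for every $b=(\theta,a)\in{\bf B}$,
\begin{equation}\label{cycle}
\sum_{j=0}^J\bar C_j(0,b)\ge2\left(1-e^{-\alpha\theta}\right),\quad\mbox{with equality if and only if } b\in\{b^1,\dots,b^{J+1}\}.
\end{equation}
If $\theta>\bar\tau+1$, then the running cost alone is at least $3$. If $\theta\le\bar\tau+1$, then
$$\sum_{j=0}^JC^I_j(\theta,a)=R(\theta)\Big(4-2\sum_{k=1}^{J+1}\psi_k(\theta,a)\Big)\ge2R(\theta)\ge2\left(e^{\alpha\theta}-1\right),$$
and the first inequality is strict unless $b$ is one of the $b^k$. At $b=b^k$, both inequalities are equalities and the running cost is zero. This proves (\ref{cycle}).

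Moreover, $\bar C_j(0,b^k)=q_k\II\{j=k\}$ for $j\ge1$. The strategy $f^k$ has the return time $\tau_k$, and $\mu^{f^k}$ is the mass $1/q_k$ at the point $(0,b^k)$. Therefore
\begin{equation}\label{fk}
\sum_{j=0}^J{\cal V}_j(f^k)=2,\qquad {\cal V}_j(f^k)=\II\{j=k\},\quad j=1,\dots,J.
\end{equation}
So the mixture of the $f^k$ with the weights $\gamma(d)$ is feasible, with the value $2-\sum_{j=1}^Jd_j$. In particular, Condition \ref{c1}(c) holds.

Let $\pi$ be any feasible strategy with ${\cal V}_0(\pi)<\infty$. The measure $\mu^\pi$ is concentrated on $\{0\}\times{\bf B}$, and it is finite by Proposition \ref{p1}(a). The transition law gives $\mu^\pi({\bf X}\times{\bf B})=1+\int e^{-\alpha\theta}d\mu^\pi$, so that $\int(1-e^{-\alpha\theta})\,d\mu^\pi=1$. Integrating (\ref{cycle}), we obtain
$${\cal V}_0(\pi)\ge2-\sum_{j=1}^J{\cal V}_j(\pi)\ge2-\sum_{j=1}^Jd_j.$$
Hence $val=2-\sum_jd_j$, and the above mixture is optimal. Furthermore, every optimal $\pi$ satisfies ${\cal V}_j(\pi)=d_j$ for all $j\ge1$, and its occupation measure is concentrated on the points $(0,b^k)$.

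Consider an optimal $m$-mixture with weights $w$, and one of its components with a positive weight. The first action outside $\{b^1,\dots,b^{J+1}\}$ in the schedule of this component would be chosen at a finite time, and so would have a positive occupation measure. Hence there is no such action, and the component has the schedule of $\pi^{\omega_i}$ for some infinite word $\omega_i$. For the components with zero weights, choose $\omega_i$ arbitrarily. By Lemma \ref{l1} and (\ref{fk}), ${\cal V}_j(\pi^{\omega_i})=p_j(\omega_i)$ for $j=1,\dots,J$. Thus $\gamma(d)$ and $\sum_iw_ip(\omega_i)$ agree in the first $J$ coordinates. Both lie in ${\bf S}_{J+1}$, so they coincide. Conversely, by Lemma \ref{l1}, any representation $\gamma(d)=\sum_iw_ip(\omega_i)$ yields an optimal $m$-mixture with the weights $w$.

Finally, the convex combinations of $m$ points of $E(q)$ form a compact set, and $\gamma({\bf D})$ is dense in ${\bf S}_{J+1}$. So this set contains $\gamma({\bf D})$ if and only if $m\ge\kappa(q)$.

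(b) The set $\{d\in{\bf D}:~\gamma_k(d)<q_k/m\mbox{ for all }k\}$ is open. It contains the point $d$ with $\gamma(d)=q/\sigma$. For $d$ in this set, no $m$-mixture is optimal, by part (a) and Theorem \ref{t2}(a).

It remains to show that the infimum over feasible $m$-mixtures is attained. These mixtures are parametrized by their weights and schedules, that is, by points of the compact space ${\bf S}_m\times({\bf B}^\infty)^m$. The $j$-th cost of a schedule is $\sum_{v\ge1}e^{-\alpha t_{v-1}}\bar C_j(0,b_v)$. Hence the $j$-th cost of a mixture is a series of non-negative continuous functions on this space, and is lower semicontinuous. The feasible mixtures therefore form a compact set, which is non-empty because $f^{J+1}$ is feasible. The function ${\cal V}_0$ attains its minimum on it.

(c) This follows from part (a) and the second assertion of Theorem \ref{t2}(c), because every point of ${\bf S}_{J+1}$ with positive coordinates has the form $\gamma(d)$ with $d\in{\bf D}$.

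(d) Suppose a mixture of $J$ eventually periodic schedules is optimal. By the proof of part (a), $\gamma(d)$ lies in the convex hull of at most $J$ points $p(\omega_i)$ with eventually periodic words $\omega_i$. There are countably many such convex hulls, and each has dimension at most $J-1$. The corresponding vectors $d$ form a Lebesgue null subset of $\RR^J$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Astels} Astels, S. (2000). Cantor sets and numbers with restricted partial quotients. \textit{Trans. Amer. Math. Soc.} \textbf{352}, 133--170.

\bibitem{BK} B\'ar\'any, I. and Karasev, R. (2012). Notes about the Carath\'eodory number. \textit{Discrete Comput. Geom.} \textbf{48}, 783--792.

\bibitem{BMS} Broomhead, D., Montaldi, J. and Sidorov, N. (2004). Golden gaskets: variations on the Sierpi\'nski sieve. \textit{Nonlinearity} \textbf{17}, 1455--1480.

\bibitem{CHM} Cabrelli, C., Hare, K. and Molter, U. (1997). Sums of Cantor sets. \textit{Ergodic Theory Dynam. Systems} \textbf{17}, 1299--1313.

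\bibitem{DP} Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511.

\bibitem{FP} Feinberg, E.A. and Piunovskiy, A. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. \textit{SIAM J. Control Optim.} \textbf{57}, 163--191.

\bibitem{FR} Feinberg, E.A. and Rothblum, U.G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. \textit{Math. Oper. Res.} \textbf{37}, 129--153.

\bibitem{FW} Feng, D.-J. and Wu, Y.-F. (2021). On arithmetic sums of fractal sets in $\RR^d$. \textit{J. London Math. Soc.} \textbf{104}, 35--65. arXiv:2006.12058.

\bibitem{FM} Fudenberg, D. and Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. \textit{J. Econom. Theory} \textbf{53}, 428--438.

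\bibitem{MR} Main, J.C.A. and Randour, M. (2025). Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective POMDPs and its impact on randomised strategies. arXiv:2502.18296.

\bibitem{NP} Nikodem, K. and P\'ales, Z. (2010). Minkowski sums of Cantor-type sets. \textit{Colloq. Math.} \textbf{119}, 95--108.

\bibitem{PZ21} Piunovskiy, A. and Zhang, Y. (2021). Linear programming approach to optimal impulse control problems with functional constraints. \textit{J. Math. Anal. Appl.} \textbf{496}, 124817.

\bibitem{PZ24} Piunovskiy, A. and Zhang, Y. (2024). Extreme occupation measures in Markov decision processes with an absorbing state. \textit{SIAM J. Control Optim.} \textbf{62}, 65--90. arXiv:2307.03158.

\bibitem{PZ25} Piunovskiy, A. and Zhang, Y. (2025). Primal-dual programs for the constrained optimal impulse control: discounted model. arXiv:2504.18387.

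\bibitem{Sorin} Sorin, S. (1986). On repeated games with complete information. \textit{Math. Oper. Res.} \textbf{11}, 147--160.

\end{thebibliography}

\end{document}
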